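# Lower Bounds for Search along Uniformly Random Directions with Arbitrary Prior Information on the Solution

Claude

*Autonomous unpublished manuscript*

We consider unconstrained minimization of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. At each of $N$ steps a method names a point and receives only the exact derivative there along a new uniformly random direction. A minimizer is known to lie in a compact set $S$ of radius $R$, not necessarily convex. If the Gaussian width $w$ of $S$ is at least $6R\sqrt{\ln n}$, then the best constant $A$ in an error bound $AL/N^2$ valid for all $N$ equals $nw^2$ up to absolute factors. For $N\le cn$, under a similar condition on the metric entropy of $S$, the minimax error is found up to a factor $O(\ln^2N)$. If the solution is supported on $s$ known coordinates and $\ln N\le s\le N\le n/4$, this error has order $LR^2s/N$, so acceleration is impossible. At accuracy $LR^2n^{-45}$ and for large $n$, a solution with one nonzero component requires $\Omega(n^2)$ random directions, whereas $O(n\ln n)$ chosen directions suffice.

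*Keywords:* lower complexity bounds, convex optimization, random directional search, non-Euclidean prox-structure, Gaussian width, sparse solutions.

## 1. Introduction

In [1], Vorontsova, Gasnikov and Gorbunov proposed an accelerated method, ACDS, that uses one derivative along a uniformly random direction per iteration. It couples a Euclidean gradient step with a mirror step in the manner of [3]. Prior information on the solution enters only through the prox-structure of the mirror step. For sparse solutions this saves a factor of about $\sqrt n$ over the method of [2]. A non-accelerated counterpart, with only logarithmic dependence on $n$, was given in [4].

This suggests a question. Suppose the directions remain uniform, but the prior information and the way it is used are arbitrary. How much more can be gained? In particular, does the remaining factor $\sqrt n$ disappear once the support of the solution is known?

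The closest lower bounds are those of Dorn et al. [5] for smooth problems and of Zhang et al. [6] for nonsmooth ones. They also hold for methods that choose their directions, so they cannot detect the cost of uniform directions (Section 3). The bounds of [7, 8] rely on a stochastic objective, whereas here the objective is fixed and the answers are exact.

We prove lower bounds specific to uniform directions, valid for all adaptive randomized methods. The main idea is that a smooth function can supply its own noise. At error level $\varepsilon$, the useful part of the gradient may have length $\varepsilon/R$ and the rest may have length $\sqrt{L\varepsilon}$. A uniform direction mixes the two, and learning the second part takes order $n$ queries. Section 4 applies this idea to general sets $S$. Section 5 makes the second part vary from place to place, so that it has to be learned many times.

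The use of Fano's inequality follows [7, 8]. Local smoothing and random perturbation of affine pieces come from [10] and [11], respectively. The upper bound, included for comparison, is the scheme of [1] with the Gaussian smoothing known from online learning [9].

## 2. Problem statement

Consider the problem
$$f(x)\to\min_{x\in\mathbb R^n},\tag{1}$$
where $f$ is convex and $L$-smooth, that is, its gradient is $L$-Lipschitz in the Euclidean norm $|\cdot|$. Some minimizer lies in a known compact set $S$, contained in a ball of radius $R$. The minimum value is $f_*$. Throughout, $n\ge32$, the vectors $e_j$ form the standard basis, and $c,C$ denote positive absolute constants.

At step $k$ the method chooses any point $x_k$, as a measurable function of its random seed and the earlier answers. The oracle then draws an independent $u_k\sim\mathcal N(0,I_n)$ and returns $u_k$ and $\langle\nabla f(x_k),u_k\rangle$. This is equivalent to the oracle of [1], since $u_k/|u_k|$ is uniform on the sphere and independent of $|u_k|$. Function values are not available. Their differences would let the method choose directions.

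For the output $\hat x$ after $N$ queries, put
$$\varepsilon_N(S)=\inf_{\text{methods}}\ \sup_f\ \big(\mathbb Ef(\hat x)-f_*\big),\qquad A(S)=\sup_{N\ge1}\frac{N^2\varepsilon_N(S)}L .$$
Thus $A(S)$ is the best constant in an accelerated bound. For the 1-norm ball of radius $R$, the theorem of [1] gives $A=O(nR^2\ln^2n)$.

Let $h_S(a)=\max_{x\in S}\langle a,x\rangle$. The Gaussian width of $S$ is $w(S)=\mathbb Eh_S(Z)$, where $Z\sim\mathcal N(0,I_n)$. In Section 4 we prove that
$$c\,n\,w(S)^2\le A(S)\le16\,n\,w(S)^2\qquad\text{whenever }w(S)\ge6R\sqrt{\ln n}.\tag{2}$$

## 3. The problem with known support

It is shown in [5] that, for $\varepsilon\le LR^2/32$, minimizing a quadratic on $\mathbb R^d$ with a minimizer in a ball of radius $R$ takes $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ function values. The bound is transferred there to other sets through Euclidean balls in their linear images. A directional derivative of a quadratic is obtained from two values, so these bounds apply to our oracle. They show that [1] is optimal up to logarithms on a full $p$-norm ball, for $N$ roughly between $n$ and $n^2$.

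Now let $B^s(R)$ be the Euclidean ball of radius $R$ in the span of $e_1,\dots,e_s$. A method that chooses its directions can work in this subspace and attain error $O(LR^2s^2/N^2)$ [2], whatever $n$ is. Uniform directions behave differently.

**Theorem 1.** *If $1\le s\le N\le n/4$, then*
$$c\,\frac{LR^2s}{N^{1+1/s}}\le\varepsilon_N(B^s(R))\le16\,\frac{LR^2s}{N}.$$

For $s\ge\ln N$ the two sides agree up to a constant. Take $s=\lceil\ln n\rceil$ and $N=\lfloor n/4\rfloor$. The lower bound then equals, up to logarithms, the guarantee of [1] for a method that does not know the support. Already for $s=2$, no dimension-free rate faster than $N^{-3/2}$ is possible.

## 4. Justification of formula (2)

Let $T$ be a compact set with $w=w(T)>0$, and put $\Phi(\theta)=\mathbb Eh_T(\theta+Z)$. This function plays the role of the conjugate of the prox-function.

**Algorithm 1.** Set $\theta_0=y_0=0$ and $A_0=0$. For $k=0,\dots,N-1$:

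1. Put $\alpha_{k+1}=(k+1)/(8Lnw)$ and $A_{k+1}=A_k+\alpha_{k+1}$.
2. Query $x_{k+1}=(A_ky_k+\alpha_{k+1}\nabla\Phi(\theta_k))/A_{k+1}$, receiving $u$ and $d=\langle\nabla f(x_{k+1}),u\rangle$.
3. Put $y_{k+1}=x_{k+1}-du/(L|u|^2)$ and $\theta_{k+1}=\theta_k-\alpha_{k+1}du$.

Return $y_N$. For $N<n$ use the non-accelerated version instead: query $x_{k+1}=\nabla\Phi(\theta_k)$, update $\theta$ with the constant step $\alpha=1/(8Lw)$, and return the average query point.

**Theorem 2.** *If every point of $S$ is within distance $\delta$ of $T$, then*
$$\varepsilon_N(S)\le16L\,\frac{\min\{n,N\}\,w(T)^2}{N^2}+L\delta^2 .$$

**Theorem 3.** *For every $S$ and every $N<n$,*
$$\varepsilon_N(S)\ge\frac L{20n}\left[\Big(1-\sqrt{\tfrac N{n-1}}\Big)w(S)-R\sqrt{2\ln(N+1)}\right]_+^2 .$$

Under the condition in (2), the choice $N=\lfloor(n-1)/4\rfloor\ge n/8$ gives $\varepsilon_N(S)\ge Lw(S)^2/(320n)$. Together with Theorem 2 for $T=S$, this proves (2).

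The constant 6 in (2) cannot be made arbitrarily small. For $S=\{Re_1,\dots,Re_M\}$ with $M=\lceil\sqrt n\rceil$, we have $w(S)\ge cR\sqrt{\ln n}$. One query almost surely tells whether the gradient vanishes at a point. Hence $\varepsilon_N(S)=0$ for $N\ge M$, and $A(S)\le16Mw(S)^2$.

For smaller $N$ the fine scales of $S$ do not matter. Let $H(\delta)$ be the logarithm of the largest number of points of $S$ at pairwise distances greater than $\delta$, and put
$$E_N=\sup_{\delta>0}\delta^2\min\{N,H(\delta)\}.$$

**Theorem 4.** *If $N\le cn$ and $E_N\ge80R^2\ln(eN)$, then*
$$c\,\frac{LE_N}N\le\varepsilon_N(S)\le C\,\frac{LE_N\ln^2(eN)}N .$$

We now state the lemmas on which the theorems rest. All proofs are in the Appendix. The first lemma concerns the mirror step.

**Lemma 1.** *For $t\in T$ let $D(\theta)=\Phi(\theta)-\langle\theta,t\rangle$. Then $D\ge0$ and $D(0)=w$. For all $\theta,a\in\mathbb R^n$ and $\alpha>0$,*
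$$\mathbb E_uD(\theta-\alpha\langle a,u\rangle u)\le D(\theta)-\alpha\langle a,\nabla\Phi(\theta)-t\rangle+2w\alpha^2|a|^2 .$$

The second turns approximate minimizers into exact ones.

**Lemma 2.** *Let $g\ge0$ be convex and $L$-smooth, and let $\zeta>0$. There is a convex $5L$-smooth function $f\ge\max\{0,g-3\zeta/2\}$ such that $f=0$ where $g\le\zeta$, and $\nabla f=\nabla g$ where $g\ge2\zeta$.*

Consequently, if a method run on $g$ queries only points with $g\ge2\zeta$, then its run on $f$ is the same.

The third lemma describes how a fixed random function hides a small signal. Let $\xi$ be a finite-dimensional standard Gaussian vector, drawn once. Suppose that the answer at $x$ along $u$ is
$$\langle\xi,J(x)u\rangle+\langle v(x),u\rangle,\tag{3}$$
where $J(x)$ is a linear map. Suppose also that, for all $x$ in a set $\Omega$:

- $|v(x)|\le\gamma$;
- $\|J(x)\|\le1$, and $J(x)$ is an isometry on some subspace of dimension at least $n/2$.

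Join two queries by an edge if the ranges of their maps $J$ are not orthogonal. The *cluster* of query $k$ is its connected component among queries $1,\dots,k$. A query is *light* if its cluster has at most $n/4$ queries, all in $\Omega$. Otherwise it is *heavy*.

**Lemma 3.** *Given the past and the new direction, the law of an answer depends only on the data of its cluster and on the values of $v$ at the points of that cluster. Let $\mathsf P$ be the law of the transcript of $N$ queries. Let $\mathsf P'$ be obtained by using, at every light query, the conditional law for $v\equiv0$. Then*
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf P')\le C_1N\gamma^2/n,\qquad C_1=14e^7 .$$

Theorems 1 and 4 follow from the next consequence of Lemmas 2 and 3.

**Lemma 4.** *Let $N\le n/4$, $5\le k\le5N$ and $0<\rho\le\delta$. Let $\pi$ be a probability measure on $S$. Suppose that $\pi$ gives mass at most $e^{-k}/N$ to every closed ball of radius $\rho$, and at most $e^{-k}$ to every closed ball of radius $\delta$. Suppose that some orthogonal projection $P$ of rank at least $n/2$ satisfies*
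$$N\,w(P\operatorname{supp}\pi)^2\le nk\rho^2/(2^{14}C_1).$$
*Then $\varepsilon_N(S)\ge cLk\rho\delta/N$.*

## 5. Solutions with one nonzero component

In the experiments of [1] the solution is a coordinate vector. Accordingly, let
$$S_m=\{te_j:\ 0\le t\le R,\ 1\le j\le m\}.$$
The next theorem shows that, even for this set, the cost of uniform directions is not paid once and for all after $n$ steps.

**Theorem 5.** *Let $n$ exceed an absolute constant, and let $32\le m\le n/2$ and $N\le nm/128$. Then $\varepsilon_N(S_m)>LR^2n^{-45}$.*

The exponent 45 has not been optimized. The number of queries is sharp up to a factor $O(\ln n)$. Indeed, $n$ queries at one point determine the gradient. The center of gravity method on $B^m(R)$ [12] visits, within $O(m\ln n)$ steps, a point whose error is at most $LR^2$ times any prescribed negative power of $n$. On this ball,
$$|\nabla f|^2/(2L)\le f-f_*\le2R|\nabla f|,$$
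so it suffices to return the visited point with the shortest gradient.

With chosen directions, $O(m\ln n)$ queries give the same accuracy. Bisection on each of the $m$ segments produces $m$ candidates, one of which has a polynomially small gradient. One Gaussian derivative at each candidate estimates its gradient norm within a polynomial factor, except with polynomially small probability. Return the candidate with the smallest estimate.

Thus uniform directions lose a factor of order $n/\ln n$, and no loss can exceed $n$. For an unrestricted 1-sparse solution, take $m=\lfloor n/2\rfloor$ in Theorem 5. It shows that $\Omega(n^2)$ uniform directions are necessary at this accuracy. Up to a logarithm, that many suffice without any sparsity.

## 6. Conclusion

For every set satisfying the condition in (2), the scheme of [1] with a suitable prox-structure attains the best accelerated constant available to any method with uniform directions, up to an absolute factor. A further gain in this constant requires a stronger oracle, for example a choice of directions.

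Two questions remain open. The lower bound in (2) is attained at $N\approx n/4$, and we do not determine the exact rate for $B^s(R)$ when $n\ll N\ll ns$. We also do not claim that the exponent $1+1/s$ in Theorem 1 is sharp for $s\ll\ln N$.

## APPENDIX

We repeatedly use the inequality $|\nabla g|^2\le2L(g-\inf g)$ for $L$-smooth $g$. In the lower bounds we fix the seed of the method and bound its error on average over a random objective.

**Proof of Lemma 1.** Jensen's inequality gives $\Phi\ge h_T$, so $D\ge0$. Clearly $D(0)=w$. Let $Z'$ be another standard Gaussian vector. By sublinearity of $h_T$,
$$\mathbb E\Phi(\theta+sZ')=\mathbb Eh_T(\theta+\sqrt{1+s^2}\,Z)\le\Phi(\theta)+s^2w/2.\tag{4}$$
The function $\Phi$ is convex with a bounded continuous Hessian. Letting $s\to0$ in (4) gives $\operatorname{tr}\nabla^2\Phi\le w$, so $\Phi$ is $w$-smooth.

For $a\ne0$ write $u=\beta a/|a|+u_\perp$. The increment of $\theta$ is $-\alpha\beta^2a-\alpha|a|\beta u_\perp$. Condition on $\beta$. Completing $u_\perp$ to an independent standard Gaussian vector can only increase the expectation of $\Phi$. By (4) and smoothness, this expectation is therefore at most
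$$\Phi(\theta)-\alpha\beta^2\langle a,\nabla\Phi(\theta)\rangle+\tfrac w2\alpha^2|a|^2(\beta^4+\beta^2).$$
It remains to use $\mathbb E\beta^2=1$, $\mathbb E\beta^4=3$ and $\mathbb E\langle a,u\rangle u=a$. Lemma 1 is proved.

**Proof of Lemma 2.** Take $f=\psi\circ g$, where
$$\psi(t)=\begin{cases}0,&t\le\zeta,\\(t-\zeta)^2/(2\zeta),&\zeta\le t\le2\zeta,\\t-3\zeta/2,&t\ge2\zeta.\end{cases}$$
Since $\psi$ is convex and nondecreasing, $f$ is convex. Along a line of unit speed, $f'$ is locally Lipschitz, and almost everywhere
$$f''\le L+\zeta^{-1}|\nabla g|^2\,\mathbf 1\{g\le2\zeta\}\le5L.$$
The other claims are immediate. Lemma 2 is proved.

**Proof of Lemma 3.** Put $r_i=J(x_i)u_i$ and $\Delta_i=\langle v(x_i),u_i\rangle$, and let $Y_i$ be the answers. Given the past, $\xi$ is a standard Gaussian vector conditioned on $\langle\xi,r_i\rangle=Y_i-\Delta_i$ for $i<k$. The vectors $r_i$ in the cluster of $k$ are orthogonal to all the others. This proves the first claim.

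Let query $k$ be light, and write $J=J(x_k)$. The earlier queries of its cluster were also light. Let $r^\perp$ be the part of $r_k$ orthogonal to their vectors $r_i$.

Since $\|J\|\le1$, the map $J^\top J$ is the identity on the subspace where $J$ is isometric. Imposing $Jy\perp r_i$ for the earlier $i$ leaves a subspace of dimension $q\ge n/4$. On it, the positive semidefinite matrix of the form $u_k\mapsto|r^\perp|^2$ acts as the identity. Hence $|r^\perp|^2$ dominates a $\chi^2_q$ variable, and
$$(\mathbb E|r^\perp|^{-4})^{1/2}\le1/(q-4)\le8/n.$$
In particular, the vectors of a light cluster are almost surely linearly independent.

Let $h$ be the shortest solution of $\langle h,r_i\rangle=\Delta_i$ over the earlier queries of the cluster. Let $h^+$ be the shortest solution with query $k$ included. The two conditional laws of $Y_k$ are normal with variance $|r^\perp|^2$, and their means differ by $\Delta_k-\langle h,r_k\rangle$. Twice their divergence is
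$$\frac{\langle v(x_k)-J^\top h,u_k\rangle^2}{|r^\perp|^2}=|h^+|^2-|h|^2 .$$
By the Cauchy–Schwarz inequality, its expectation over $u_k$ is at most $8\sqrt3(\gamma+|h|)^2/n$. With $\omega=1+28/n$, this gives
$$\mathbb E_{u_k}|h^+|^2\le\omega|h|^2+28\gamma^2/n.\tag{5}$$

At each time consider the inclusion-maximal sets $\mathcal C$ among the clusters of the light queries made so far. Let $h_{\mathcal C}$ be the corresponding shortest solutions. A heavy query does not change this family. A light query merges some of its members into a strictly larger cluster, and $h$ is the orthogonal sum of their vectors $h_{\mathcal C}$.

By (5), the sum $\sum_{\mathcal C}\omega^{-|\mathcal C|}|h_{\mathcal C}|^2$ grows in expectation by at most $28\gamma^2/n$ per query. Also $\omega^{|\mathcal C|}\le e^7$. The chain rule for divergence now gives
$$\mathrm{KL}(\mathsf P\|\mathsf P')=\tfrac12\,\mathbb E\sum_{\mathcal C}|h_{\mathcal C}|^2\le14e^7N\gamma^2/n.$$
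Lemma 3 is proved.

For a compact convex set $K$ with Euclidean projection $\Pi$, and for $a\in\mathbb R^n$, define
$$b_a(x)=\tfrac12\operatorname{dist}(x,K)^2-\langle a,x\rangle+h_K(a)+\tfrac12|a|^2.$$
This function is convex and 1-smooth, and its gradient is a known vector minus $a$. Completing the square gives
$$b_a(x)\ge h_K(a)-\langle a,\Pi x\rangle\ge0.\tag{6}$$

**Proof of Lemma 4.** Let $K=\operatorname{conv}\operatorname{supp}\pi$, and set
$$\lambda=\frac{k\rho}{128C_1N},\qquad\zeta=\frac{\lambda\rho}4,\qquad\sigma^2=\frac\zeta{8n}.$$
Draw $z\sim\pi$ and $a=\sigma P\xi$ independently, and put
$$g(x)=\lambda\Big(\sqrt{|x-z|^2+\rho^2/16}-\rho/4\Big)+b_a(x).$$
This function is nonnegative, convex and 2-smooth. The assumption on $P$ gives
$$\mathbb Eg(z)\le\sigma w(PK)+\sigma^2n/2\le\zeta/8.$$
So with probability at least $7/8$, the point $z\in S$ minimizes the function $f$ of Lemma 2. Otherwise take the zero function as the objective.

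Run the method on $g$. After subtracting known terms and dividing by $-\sigma$, the answers have the form (3) with $J=P$, $\Omega=\mathbb R^n$ and $\gamma=\lambda/\sigma$. All queries are light, so under $\mathsf P'$ the transcript is independent of $z$. By Lemma 3, the divergence between the two joint laws of $z$ and the transcript is at most $C_1N\lambda^2/(\sigma^2n)=k/4$.

Let $\mathcal A$ be the event that some query is within $\rho$ of $z$, or the output is within $\delta$ of $z$. Then $\mathsf P'(\mathcal A)\le2e^{-k}$. Applying the data processing inequality to $\mathcal A$ gives
$$\mathsf P(\mathcal A)\le\frac{k/4+\ln2}{k-\ln2}\le\frac12.$$

Outside $\mathcal A$ all queries have $g\ge3\zeta$, so the runs on $f$ and $g$ coincide. Moreover,
$$f(\hat x)\ge\lambda(\delta-\rho/4)-3\zeta/2\ge3\lambda\delta/8.$$
The average error is thus at least $9\lambda\delta/64$. Multiplying $f$ by $L/10$ makes it $L$-smooth. Lemma 4 is proved.

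**Proof of Theorem 1.** The upper bound is Theorem 2 with $T=S$, since $w(S)^2\le sR^2$. For the lower bound let $\pi$ be uniform on $B^s(R)$. A ball of radius $r$ has mass at most $(r/R)^s$. Apply Lemma 4 with $k=5s$, $\delta=e^{-5}R$ and $\rho=\delta N^{-1/s}$. Let $P$ project onto the last $n-s$ coordinates, so that $w(PS)=0$. Theorem 1 is proved.

**Proof of Theorem 2.** Choose $t\in T$ with $f(t)-f_*\le L\delta^2/2$. If $w(T)=0$, then $T=\{t\}$ and we return $t$. Otherwise put $a=\nabla f(x_{k+1})$. Convexity and smoothness give
$$A_{k+1}f(x_{k+1})\le A_kf(y_k)+\alpha_{k+1}f(t)+\alpha_{k+1}\langle a,\nabla\Phi(\theta_k)-t\rangle,$$
$$\mathbb E_uf(y_{k+1})\le f(x_{k+1})-|a|^2/(2Ln).$$
Here $A_k=k(k+1)/(16Lnw)\ge4Lnw\alpha_k^2$. By Lemma 1, the expectation of $A_k(f(y_k)-f(t))+D(\theta_k)$ does not increase. Therefore
$$\mathbb Ef(y_N)-f(t)\le w/A_N\le16Lnw^2/N^2.$$

In the non-accelerated version, Lemma 1 and $|a|^2\le2L(f(x_{k+1})-f_*)$ give
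$$\mathbb E_uD(\theta_{k+1})\le D(\theta_k)-\tfrac\alpha2(f(x_{k+1})-f_*)+\alpha(f(t)-f_*).$$
Summation and convexity bound the error by $16Lw^2/N+L\delta^2$. Theorem 2 is proved.

**Proof of Theorem 3.** Denote the expression in brackets by $\tilde w$, and assume that it is positive. Take $K=\operatorname{conv}S$, $a=\sigma Z$, $g=b_a$ and $\zeta=|a|^2/2$. A maximizer $z$ of $\langle a,\cdot\rangle$ on $S$ has $g(z)=\zeta$. It therefore minimizes the function $f$ of Lemma 2.

Run the method on $g$, and write $x_{N+1}=\hat x$ and $M=\min_{k\le N+1}g(x_k)$. The error of the method on $f$ is at least $M-2\zeta$. This is trivial if $M<2\zeta$, and otherwise the two runs coincide.

Let $P$ project onto the span of $u_1,\dots,u_N$. All $x_k$ are functions of the directions and of $Pa$. Given these, $(I-P)a$ is a centered Gaussian vector with covariance at most $\sigma^2I$. The standard bound for a maximum of Gaussian variables gives
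$$\mathbb E\max_k\langle a,\Pi x_k\rangle\le\mathbb Eh_S(Pa)+\sigma R\sqrt{2\ln(N+1)}.$$
The law of $Pa$ is rotation invariant, so
$$\mathbb Eh_S(Pa)=w(S)\,\frac{\mathbb E|Pa|}{\mathbb E|Z|}\le\sigma w(S)\sqrt{\frac N{n-1}}.$$
By (6), $\mathbb E(M-2\zeta)\ge\sigma\tilde w-\sigma^2n$. Choose $\sigma=\tilde w/(2n)$ and multiply $f$ by $L/5$. Theorem 3 is proved.

**Proof of Theorem 4.** Choose $\delta_0$ such that $k_0=\min\{N,H(\delta_0)\}$ satisfies $\delta_0^2k_0\ge E_N/2$. Since $\delta_0<2R$, we have $k_0\ge10\ln(eN)$. The definition of $E_N$ gives $H(4\delta_0)\le k_0/8$. Hence some ball of radius $4\delta_0$ contains $\lceil e^{7k_0/8}\rceil$ points of $S$ at pairwise distances greater than $\delta_0$.

Let $\pi$ be uniform on these points. Put $k=k_0/2$, $\rho=\delta=\delta_0/2$ and $P=I$. A ball of radius $\rho$ has mass at most $e^{-7k_0/8}\le e^{-k}/N$. Also,
$$w(\operatorname{supp}\pi)\le4\delta_0\sqrt{2k_0}=16\rho\sqrt k.$$
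For $N\le cn$, Lemma 4 gives the lower bound.

For the upper bound put $\delta=2\sqrt{E_N/N}$. Then $H(t)\le E_N/t^2$ for $t\ge\delta$, and $2R/\delta\le\sqrt N$. Let $T$ be a maximal $\delta$-separated subset of $S$. Dudley's inequality [13] bounds $w(T)$ by an absolute constant times the integral of the square root of its metric entropy. Thus
$$w(T)\le C\Big(\delta\sqrt{H(\delta)}+\int_\delta^\infty\sqrt{H(t)}\,dt\Big)\le C'\sqrt{E_N}\ln(eN).$$
Now apply Theorem 2. Theorem 4 is proved.

**Proof of Theorem 5.** By scaling, take $R=2$. Write points as $(x,y)\in\mathbb R^m\times\mathbb R^p$, where $p=n-m\ge n/2$. Set
$$\ell=n^{-5},\qquad\nu=n^{-22},\qquad\eta=n^{-24},\qquad r=N\ell.$$

*Step 1: the function that carries the solution.* Draw independently $j$ uniform on $\{1,\dots,m\}$, $t$ uniform on $[1,2]$, and exponential variables $\beta_1,\dots,\beta_m$ with mean $1/(32m)$. Put $z=te_j$ and
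$$F_0(x)=\max\Big\{1-\sum_ix_i,\ \ 3m(\|x\|_\infty-2),\ \ \max_i(x_i-\beta_i)\Big\}.$$
Obtain $F$ from $F_0$ by replacing the piece $x_j-\beta_j$ with $\|x-z\|_\infty/(24m)$. Then $F$ is convex, $3m$-Lipschitz and nonnegative, and $F(z)=0$. For $\|x\|_\infty\ge4$, both functions equal $3m(\|x\|_\infty-2)$.

With probability at least $15/16$ we have $\sum\beta_i\le1/2$. On this event, averaging the $m+1$ affine pieces gives $F_0\ge1/(4m)$. It follows that the new piece never exceeds $F_0$.

Let
$$\tilde F(x)=\min_{x'}\Big\{F(x')+\frac{3m}{2\ell}|x-x'|^2\Big\}.$$
This Moreau envelope is convex, $3m$-Lipschitz and $(3m/\ell)$-smooth. It satisfies $\max\{0,F-3m\ell/2\}\le\tilde F\le F$. Its gradient at $x$ is determined by the values of $F$ within distance $\ell$ of $x$.

*Step 2: the mask.* Consider $m+1$ grids of cubes of side $\ell$ in $\mathbb R^m$, shifted by $\frac{i\ell}{m+1}(1,\dots,1)$ for $i=0,\dots,m$. Each coordinate of a point is closer than $\ell/(2m+2)$ to a grid value for at most one $i$. So every point lies in some cube at distance at least $\ell/(2n)$ from its boundary.

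For each cube $B$ meeting $[-5,5]^m$, let $\chi_B:\mathbb R^m\to[0,1]$ be a product of smooth one-dimensional cutoffs. Choose it to vanish outside $B$ and to equal 1 at points of $B$ at distance at least $\ell/(2n)$ from the boundary. Its first partial derivatives can be taken $O(n^6)$, and its second $O(n^{12})$. Put
$$\tau(y)=(\cos y_1,\sin y_1,\dots,\cos y_p,\sin y_p),\qquad W(x,y)=\sum_B\chi_B(x)\langle\xi_B,\tau(y)\rangle,$$
with independent standard Gaussian vectors $\xi_B\in\mathbb R^{2p}$.

There are $e^{O(n\ln n)}$ cubes. So with probability $1-o(1)$, all coordinates of all $\xi_B$ are at most $n$ in absolute value. At most $m+1$ terms of $W$ contribute at any point. On this event, therefore, $|W|\le2n^3$ and $\|\nabla^2W\|=O(n^{16})$ everywhere. For large $n$, both $\nu|W|$ and $\nu\|\nabla^2W\|$ are at most $\ell$. The function
$$g(x,y)=\tilde F(x)+\ell+\tfrac\ell2\big(|x|^2+|y/\eta|^2\big)+\nu W(x,y/\eta)$$
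is then convex and $3n^{43}$-smooth, with $g\ge\tilde F\ge0$ and $g(z,0)\le4\ell$.

Lemma 2 with $\zeta=4\ell$ gives a $15n^{43}$-smooth function $f$ minimized at $(z,0)\in S_m$. If the bound on the $\xi_B$ fails, take $f=0$. Below we run the method on $g$, without conditioning on that bound.

*Step 3: applying Lemma 3.* Write $u=(u',u'')$ and $\bar\chi=\max\{1,(\sum_B\chi_B^2)^{1/2}\}$. Subtract the derivative of the known quadratic term from an answer, and divide by $\nu\bar\chi/\eta$. The result has the form (3), with
$$Ju=\frac1{\bar\chi}\Big(\chi_B\,D\tau(y/\eta)u''+\eta\langle\nabla\chi_B,u'\rangle\,\tau(y/\eta)\Big)_B,\qquad v=\frac\eta{\nu\bar\chi}(\nabla\tilde F(x),0).$$
The Jacobian $D\tau$ is an isometry whose range is orthogonal to $\tau$. On $\Omega=\{\|x\|_\infty\le5\}$ we have $\sum\chi_B^2\ge1$, so there $J$ is an isometry in $u''$. Its part acting on $u'$ has an orthogonal range and norm $o(1)$. Also $|v|\le3m\eta/\nu\le2/n$.

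Lemma 3 gives $\mathrm{KL}(\mathsf P\|\mathsf P')=O(1/n)$ for every $(\beta,j,t)$. By Pinsker's inequality, the two laws differ by $o(1)$ in total variation.

*Step 4: simulating $\mathsf P'$.* An *inspection* at $x^0$ returns the restriction of $F$ to $\{\|x-x^0\|_\infty\le r\}$. Adjacent queries have their $x$-parts in a common cube. Hence an inspection at one query of a cluster determines $v$ on that cluster, and on every later cluster containing it.

Under $\mathsf P'$, light queries require no information about $F$. Neither do clusters with a point outside $\Omega$, since they involve $F$ only where $\|x\|_\infty\ge4$. For any other heavy query, inspect at its point unless its cluster already contains an inspected query.

The clusters that cause inspections are disjoint, and each has more than $n/4$ queries. Add one inspection at the output. Thus $\mathsf P'$ is generated with at most $4N/n+1\le m/16$ inspections.

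*Step 5: the inspections are unlikely to find $j$.* Run this simulation with $F_0$ in place of $F$. Its course is then independent of $(j,t)$. Answer an inspection at $x^0$ as follows. Among the indices not yet disclosed, if there are any, let $V$ be the largest value of $x^0_i-\beta_i$. Disclose all those with $x^0_i-\beta_i\ge V-2r$, together with their $\beta_i$. Every remaining piece is dominated by a disclosed one on the inspected cube, so the disclosed data determine the answer.

Given the history, the undisclosed $\beta_i$ are independent exponential variables, each conditioned to exceed a known number. This stays true for the others after conditioning on the leading index and its value. Their densities are at most $32m$. So an inspection discloses on average at most $1+64m^2r\le2$ indices. In total, $j$ is disclosed with probability at most $1/8$.

Since $t$ is independent of the run, the probability that some query has $|x_j-t|\le48m^2\ell$ is at most $96m^2\ell N=o(1)$.

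Suppose that neither event occurs and that $\sum\beta_i\le1/2$. Then $F=F_0$ on every inspected cube, so the simulations with $F$ and $F_0$ coincide. Moreover,
$$F>2m\ell\ \text{ at every query},\qquad F\ge1/(4m)\ \text{ at the output}.\tag{7}$$
Thus (7) has probability at least $13/16-o(1)$ under $\mathsf P'$, and by Step 3 also under $\mathsf P$.

*Step 6: the error.* For large $n$, with probability at least $1/2$ both (7) and the bound on the $\xi_B$ hold. Every query then has $g>m\ell/2\ge2\zeta$, so the runs on $f$ and $g$ coincide. The error is at least
$$\frac1{4m}-\frac{3m\ell}2-6\ell\ge\frac1{4n}.$$
Rescaling to the given $L$ and $R$, we obtain
$$\varepsilon_N(S_m)\ge\frac{LR^2}{480\,n^{44}}>LR^2n^{-45}.$$
Theorem 5 is proved.
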